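# Bulk Universality and Gibbs States in Non-Archimedean Electrostatics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the thermodynamic limit of the log-gas in a non-archimedean local field, at every inverse temperature $\beta>0$ and for any finite list of species with positive integer charges. When the densities of the species converge, the canonical ensemble converges to a point process on the whole field. For one species this is a $p$-adic counterpart of $\mathrm{Sine}_\beta$. Every infinite-volume Gibbs state is a unique mixture of these processes, so each vector of densities carries exactly one pure phase. The same processes are the bulk limits in any external potential whose equilibrium measure has a continuous density, provided each species makes up a positive fraction of the gas. In a pure phase, the charge in a ball has bounded variance and is determined by the particles outside. If the charges present have greatest common divisor 1, the charge in a large ball has asymptotically the same law as in a gas of unit charges. The proofs rest on a convolution inequality for approximately log-concave sequences.

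**MSC2010:** 60B20, 60G55, 82B21, 82B28, 11S80

## 1 Introduction

This paper is about the behavior of a $p$-adic plasma with very many particles.

Sinclair [18] placed logarithmically repelling particles in the ring of integers of a non-archimedean field, and found recursions for the partition function and the probabilities of cylinder sets. He also introduced a multi-component version, in which the particles carry different positive integer charges. Suppose now that the number of particles is huge, and that we magnify a neighborhood of a point until the particles are about unit distance apart. Does the picture settle down? Does it depend on the external field that holds the particles in place? If there are several species, do they mix, or do they separate into phases at low temperature?

For one species on the real line, the first two questions are answered by the $\mathrm{Sine}_\beta$ process [21] and bulk universality [2]. We answer all three over a non-archimedean local field, for every $\beta>0$ and every finite list of positive integer charges.

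1. With no external field, the canonical ensemble has a local limit $\mathbb S_{\boldsymbol\rho}$ whenever the densities of the species converge to a vector $\boldsymbol\rho$. The same processes appear at every bulk point of any potential with continuous equilibrium density, provided all species have positive density (Theorem 6.1).
2. The $\mathbb S_{\boldsymbol\rho}$ are exactly the extremal Gibbs states (Theorem 6.3). No stationarity, moment or energy condition is imposed on the states. In particular the limit above is a single pure phase, and the species do not separate.
3. Under $\mathbb S_{\boldsymbol\rho}$, the variance of the charge in a ball is bounded independently of the ball, and the outside configuration determines that charge (Theorem 5.2).
4. If the charges present have greatest common divisor 1, large-scale charge fluctuations agree asymptotically, in total variation, with those of a gas of unit charges (Theorem 7.1). This holds for the $\mathbb S_{\boldsymbol\rho}$ and for the grand canonical ensemble conditioned on its total charge.

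The main difficulty comes from having several species. A natural way to compare two systems is to couple them monotonically in the total charge. This requires the partition function to be log-concave in the total charge, and in general it is not. We show that convolution never increases a suitable measure of the failure of log-concavity (Lemma 4.1), while each change of scale reduces it by a fixed amount. On any compact range of positive densities, the failure disappears after finitely many steps.

Finite non-archimedean gases have been studied further in [22, 24], and equilibrium measures for a related model in [20]. Asymptotics of the partition function at $\beta=1$ are the subject of [4]. Shen and Van Peski [17, Corollary 1.3] showed that the one-component gas at $\beta=1$ is the spectrum of a Haar random matrix over $\mathbb Z_p$ conditioned to have all its eigenvalues in $\mathbb Z_p$. Theorem 6.1 therefore gives the bulk limit of that ensemble. Shen's universality theorem [16] concerns unconditioned matrices, which have a bounded expected number of eigenvalues in $\mathbb Z_p$. Luo [11] has shown that determinantal and Pfaffian formulas are unavailable beyond the smallest systems.

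The one-component gas with a residue field of four elements is, after rescaling $\beta$, Chatterjee's planar hierarchical Coulomb gas. Fluctuation and large deviation estimates for finite hierarchical gases appear in [5, 8, 13], and our Lemma 3.2 is a crude estimate of that kind. The recursion (4.1) also governs hierarchical gases with charges of both signs, whose Kosterlitz–Thouless transition is studied in [12, 1]. We make no claim here about smoothness in $\beta$. Our Gibbs states are the analogues of the canonical DLR solutions of [6]. For comparison, the planar one-component plasma has been shown to have a unique free energy minimizer for $\beta\le2$ [3].

## 2 Non-Archimedean Fields

### 2.1 Balls and Potentials

Let $\mathbb K$ be a non-archimedean local field with ring of integers $\mathfrak o$, uniformizer $\pi$ and residue field of size $q$. We normalize the absolute value and the Haar measure by $|\pi|=1/q$ and $\mu(\mathfrak o)=1$.

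For $k\in\mathbb Z$ put $B_k=\pi^{-k}\mathfrak o$. A *ball of level $k$* is a translate of $B_k$. It has measure $q^k$ and is the disjoint union of $q$ balls of level $k-1$, its *children*. If $x\ne y$ lie in a ball $B$ of level $k$, then
$$-\log|x-y|=\big(\#\{\text{balls }B'\subsetneq B\text{ containing }x\text{ and }y\}-k\big)\log q.\tag{2.1}$$

For a compactly supported measure $\nu$ with bounded density, write $U^\nu(x)=\int\log|x-y|\,d\nu(y)$. This function is constant on a ball $B$ if $\nu(B)=0$, by the strong triangle inequality. It is also constant on $B$ if $\nu=\mu|_B$, by translation invariance.

### 2.2 Notation

Fix $\beta>0$ and positive integers $\mathbf Q=(Q_1,\dots,Q_M)$, and set
$$b=\tfrac12\beta\log q.$$
A configuration is a locally finite collection of points of $\mathbb K$, each belonging to one of $M$ species. The *composition* $\mathbf N(B)\in\mathbb N^M$ counts the particles of each species in $B$, where $\mathbb N=\{0,1,\dots\}$. The *charge* of $B$ is $Q(B)=\mathbf Q\cdot\mathbf N(B)$.

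For laws $P,P'$ on configurations, $\|P-P'\|_k$ is the total variation distance between their restrictions to $B_k$. Convergence of point processes always means convergence in $\|\cdot\|_k$ for every $k$.

## 3 Electrostatics

### 3.1 The Ensembles

Given a composition $\mathbf n$, label the particles and let $\kappa_u$ be the charge of particle $u$. In the *canonical ensemble* $\mathbb P_{B,\mathbf n}$, the positions $\alpha_u\in B$ have joint density
$$\frac1{Z(\mathbf n,B,\beta)}\prod_{u<v}|\alpha_u-\alpha_v|^{\beta\kappa_u\kappa_v}.$$
The canonical ensemble *in the potential $W$* is obtained by inserting the factor $\prod_ue^{-\beta\kappa_uW(\alpha_u)}$ and normalizing again. We abbreviate
$$z_k(\mathbf n)=\frac{Z(\mathbf n,B_k,\beta)}{n_1!\cdots n_M!}.$$

A *fugacity* is a nonzero vector $\mathbf t\in[0,\infty)^M$. The *fixed-charge ensemble* $\mathbb P^{\mathbf t}_{k,N}$ is the mixture of the $\mathbb P_{B_k,\mathbf n}$ with $\mathbf Q\cdot\mathbf n=N$, with weights proportional to $\mathbf t^{\mathbf n}z_k(\mathbf n)$. We only consider $N$ for which some weight is positive. This is the grand canonical ensemble of [18] conditioned on its total charge, as in [15]. It is unchanged by the substitution $t_m\mapsto\lambda^{Q_m}t_m$ with $\lambda>0$, and fugacities related in this way are called *equivalent*.

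### 3.2 Conditioning on the Contents of Balls

The following is the multi-component form of the conditional independence observed in [18].

**Lemma 3.1.** *Take finitely many disjoint balls. In a canonical ensemble, given their compositions and the particles outside them, their contents are independent canonical ensembles in the same potential. In a fixed-charge ensemble, given their charges and the particles outside them, their contents are independent fixed-charge ensembles with the same fugacity.*

*Proof.* The distance from a point of a ball to a given point outside does not depend on the point of the ball. So the interaction of a ball with its complement depends on the contents of the ball only through its charge, and the density factors. ∎

A law on configurations in $\mathbb K$ is a *Gibbs state* if its restriction to each $B_k$ is a mixture of the $\mathbb P_{B_k,\mathbf n}$. It *has fugacity $\mathbf t$* if its restriction to each $B_k$ is a mixture of the $\mathbb P^{\mathbf t}_{k,N}$. Applying Lemma 3.1 in larger and larger balls shows that its first conclusion holds for Gibbs states, and its second for states with fugacity $\mathbf t$. Thus Gibbs states are exactly the solutions of the canonical DLR equations.

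### 3.3 An Energy Estimate

**Lemma 3.2.** *Let $B$ be a ball of level $k\ge1$. Let $\nu$ be a positive measure on $B$ with mass $N=\mathbf Q\cdot\mathbf n$ and density at most $R$, and let $\zeta:B\to[0,\infty]$ vanish $\nu$-almost everywhere. Put*
$$S=\sum_{B'}\big(Q(B')-\nu(B')\big)^2,$$
*where $B'$ runs over the balls in $B$ of levels $0,\dots,k-1$. In the canonical ensemble with composition $\mathbf n$ and potential $U^\nu+\zeta$,*
$$\mathbb E\,e^{bS}\le e^{Akq^k},$$
*where $A$ depends only on $R,\beta,q$ and $\mathbf Q$.*

*Proof.* We may assume $N>0$. Set
$$G(B')=\sum_{u<v:\ \alpha_u,\alpha_v\in B'}\kappa_u\kappa_v-Q(B')\nu(B').$$
By (2.1), the density of the ensemble is proportional to
$$\exp\Big(-2b\sum_{B'\subsetneq B}G(B')-\beta\sum_u\kappa_u\zeta(\alpha_u)\Big).$$
When summed over the balls of one level, $2G(B')$ and $(Q(B')-\nu(B'))^2$ differ by a constant. So the density is proportional to $e^{-bS-H}$, where
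$$H=2b\sum_{B'\text{ of level}<0}G(B')+\beta\sum_u\kappa_u\zeta(\alpha_u)\ \ge\ -2bRN\sum_{j<0}q^j\ \ge\ -2bRN.$$

Let $\lambda$ be the law of independent uniform positions in $B$, and $\lambda'$ the law of independent positions drawn from $\nu/N$. There are at most $N$ particles and $N\le Rq^k$, so
$$\lambda\ge\big(N/(Rq^k)\big)^N\lambda'\ge e^{-Rq^k}\lambda'.$$
Under $\lambda'$, the mean of $S$ is at most $k\sum_u\kappa_u^2\le kN\max_mQ_m$. The mean of each $G(B')$ is at most $0$, and the $\zeta$ terms vanish. Jensen's inequality now gives
$$\mathbb E\,e^{bS}=\frac{\int e^{-H}\,d\lambda}{\int e^{-bS-H}\,d\lambda}\le\exp\big(2bRN+Rq^k+bkN\max_mQ_m\big).\qquad∎$$

Put $\eta_k=\exp(-q^k)$, so that $\sum_{j\ge k}\eta_j\le2\eta_k$ for $k\ge0$. Apply the lemma to a ball of level $k+1$ and use Markov's inequality. For $k$ large in terms of $R,\beta,q,\mathbf Q$, we get
$$\mathbb P\big\{|Q(B')-\nu(B')|>q^{3k/4}\text{ for some child }B'\big\}\le\eta_k.\tag{3.1}$$

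Given a compact interval $J\subset(0,\infty)$, let $I_k$ be the set of integers within distance $\Lambda q^{3k/4}$ of $q^kJ$, where $\Lambda=(1-q^{-1/4})^{-1}$. The constant is chosen so that $N\in I_{k+1}$ and $|n-N/q|\le q^{3k/4}$ imply $n\in I_k$. Taking $\nu$ uniform in (3.1) gives the following.

**Corollary 3.3.** *Let $k$ be large in terms of $J,\beta,q,\mathbf Q$. In any canonical or fixed-charge ensemble on $B_{k+1}$ with no potential and with total charge in $I_{k+1}$, all children have charge in $I_k$ with probability at least $1-\eta_k$.*

## 4 The Partition Function at Fixed Charge

In this section all $t_m$ are positive and $\gcd(Q_1,\dots,Q_M)=1$. Nothing is lost by this. Species with $t_m=0$ can be deleted, and dividing all charges by $d$ while multiplying $\beta$ by $d^2$ leaves the ensembles unchanged.

### 4.1 The Recursion

Define
$$a_k(N)=e^{-b(k+1)N^2}\sum_{\mathbf Q\cdot\mathbf n=N}\mathbf t^{\mathbf n}z_k(\mathbf n).$$
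If the children of $B_{k+1}$ have charges $n_1,\dots,n_q$ with sum $N$, their mutual interaction contributes the factor
$$q^{\beta(k+1)\sum_{i<j}n_in_j}=e^{b(k+1)(N^2-\sum n_i^2)}.$$
Hence these charges have probability proportional to $\prod_ia_k(n_i)$ under $\mathbb P^{\mathbf t}_{k+1,N}$, and
$$a_{k+1}(N)=e^{-bN^2}a_k^{*q}(N),\tag{4.1}$$
where $*$ is convolution on $\mathbb Z$. This is the $q$th power identity of [18], graded by total charge.

### 4.2 Approximately Log-Concave Sequences

Let $0<\epsilon\le1$. We call a finitely supported $f:\mathbb Z\to[0,\infty)$ *$\epsilon$-log-concave* if
$$f(x')f(y')\ge\epsilon f(x)f(y)\qquad\text{whenever }x'+y'=x+y\text{ and }|x'-y'|\le|x-y|.$$
For $\epsilon=1$ this is ordinary log-concavity with no internal zeros.

**Lemma 4.1.** *If $f$ and $g$ are $\epsilon$-log-concave, then so is $f*g$.*

The point is that the constant stays $\epsilon$ and does not become $\epsilon^2$. In this respect the lemma resembles the Shapley–Folkman lemma [19]. The proof adapts the usual argument for Wintner's theorem on symmetric unimodal distributions [23]. For a different result on the log-concavity of high convolution powers, see [14].

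*Proof.* For $s\in\mathbb Z$, put $f_s(\delta)=f(\frac{s+\delta}2)f(\frac{s-\delta}2)$ when $\delta\equiv s\pmod2$, and $f_s(\delta)=0$ otherwise. Call an even, nonnegative function $w$ on a parity class *$\epsilon$-decreasing* if $w(\delta')\ge\epsilon w(\delta)$ whenever $|\delta'|\le|\delta|$ in that class. Then $f$ is $\epsilon$-log-concave exactly when every $f_s$ is $\epsilon$-decreasing. Expanding both convolutions gives
$$(f*g)_s=\sum_{r\in\mathbb Z}f_r*g_{s-r}.$$
The $\epsilon$-decreasing functions on a parity class form a convex cone. So it suffices to show that the convolution of two finitely supported $\epsilon$-decreasing functions is $\epsilon$-decreasing.

Let $1_m$ be the indicator function of $\{-m,-m+2,\dots,m\}$. If $w$ is $\epsilon$-decreasing, define $\widehat w(\delta)=\max_{|\delta''|\ge|\delta|}w(\delta'')$ on its parity class. Then $\epsilon\widehat w\le w\le\widehat w$, and $\widehat w$ is a nonnegative combination of the $1_m$. Multiplying this combination by $w/\widehat w$ writes $w$ as a nonnegative combination of even functions $u$ with $\epsilon1_m\le u\le1_m$.

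It remains to treat two such functions, say $\epsilon1_m\le u\le1_m$ and $\epsilon1_n\le v\le1_n$ with $m\le n$. For $\Delta\ge0$ with $\Delta\equiv m+n\pmod2$,
$$(u*1_n)(\Delta)=\sum_{\delta\ge\Delta-n}u(\delta),$$
because the other constraint $\delta\le\Delta+n$ holds throughout the support of $u$. This is nonincreasing in $\Delta$. Hence, for $0\le\Delta'\le\Delta$ in this parity class,
$$(u*v)(\Delta')\ge\epsilon(u*1_n)(\Delta')\ge\epsilon(u*1_n)(\Delta)\ge\epsilon(u*v)(\Delta).\qquad∎$$

### 4.3 Log-Concavity at Large Scales

The sequence $a_k$ need never become log-concave on all of $\mathbb N$. With charges 2 and 3, for instance, $a_k(1)=0$ for every $k$. We therefore fix $J$ and work with the truncation $\tilde a_k=a_k1_{I_k}$.

**Theorem 4.2.** *There is $k_1$ such that, for all $k\ge k_1$, the sequence $\tilde a_k$ is positive on $I_k$ and*
$$\tilde a_k(n-1)\,\tilde a_k(n+1)\le e^{-b}\,\tilde a_k(n)^2\qquad\text{for all }n.$$

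*Proof.* Choose $k_0$ so that for $k\ge k_0$ Corollary 3.3 applies, $(1-\eta_k)^2\ge e^{-b}$, and every element of $I_k$ has the form $\mathbf Q\cdot\mathbf n$. The last condition gives positivity. The corollary says that
$$(1-\eta_k)\,a_k^{*q}\le\tilde a_k^{*q}\le a_k^{*q}\qquad\text{on }I_{k+1}.\tag{4.2}$$

Suppose $\tilde a_k$ is $\epsilon$-log-concave. By Lemma 4.1, so is $\tilde a_k^{*q}$. If $x'+y'=x+y$ and $|x'-y'|<|x-y|$, then $x^2+y^2\ge x'^2+y'^2+2$. So (4.1) and (4.2) give
$$\tilde a_{k+1}(x')\tilde a_{k+1}(y')\ge\epsilon e^{2b}(1-\eta_k)^2\,\tilde a_{k+1}(x)\tilde a_{k+1}(y)\ge\epsilon e^b\,\tilde a_{k+1}(x)\tilde a_{k+1}(y).$$

The sequence $\tilde a_{k_0}$ is positive on a finite interval and zero elsewhere, so it is $\epsilon$-log-concave for some $\epsilon>0$. Each step replaces $\epsilon$ by $\min(1,\epsilon e^b)$. After finitely many steps $\epsilon=1$, and from then on the displayed inequality gives the assertion. ∎

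### 4.4 Dividing Charge Among the Children

Let $f$ be positive on a finite interval $I\subset\mathbb Z$ and zero elsewhere, and suppose that
$$\theta(w):=\frac{f(w-1)f(w+1)}{f(w)^2}\le e^{-b}\qquad(w\in I).$$
For $q\min I\le N\le q\max I$, let $P_N$ be the law proportional to $\prod_if(n_i)$ on tuples $\vec n=(n_1,\dots,n_q)$ with sum $N$. By symmetry, $n_1$ has mean $N/q$. For $N<q\max I$, put
$$\Pi(N,n)=q\big(P_{N+1}\{n_1>n\}-P_N\{n_1>n\}\big).$$
One may think of $\Pi(N,n)$ as the probability that an added unit of charge goes to a child which had charge $n$. Its nonnegativity is a case of Efron's monotonicity theorem [7].

Call $\vec n$ *balanced* if its entries differ by at most 1. On $I$, the function $\log f(n)$ is an affine function plus $\sum_w(n-w)_+\log\theta(w)$, summed over the interior points $w$ of $I$. Therefore, for $\vec n\in I^q$ and balanced $\vec n^*$, both with sum $N$,
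$$\frac{P_N(\vec n)}{P_N(\vec n^*)}=\prod_w\theta(w)^{e_w},\qquad e_w=\min\Big\{\sum_i(n_i-w)_+,\ \sum_i(w-n_i)_+\Big\}.\tag{4.3}$$

**Lemma 4.3.** *There are constants $c,C>0$, depending only on $b$ and $q$, with the following properties.*

*(a) Under $P_N$, the variance of $n_1$ is at most $C$.*

*(b) $\Pi(N,\cdot)$ is a probability measure on $\{n:n,n+1\in I\}$, and*
$$\sum_n\Pi(N,n)\,|n-N/q|\le C,\qquad\Pi(N,\lfloor N/q\rfloor)\ge c.$$

*(c) Let $w\pm1\in I$. Then $\Pi(qw,w-1)\ge c\,\theta(w)$. Moreover, $\Pi(N,\{n<w\})\le C\theta(w)$ if $N\ge qw$, and $\Pi(N,\{n\ge w\})\le C\theta(w)$ if $N<qw$.*

*Proof.* Let $D=\max n_i-\min n_i$. We have $e_w\ge1$ for every $w$ strictly between $\min n_i$ and $\max n_i$. So the ratio (4.3) is at most $e^{-b(D-1)}$, and for each such $w$ it is at most $\theta(w)e^{-b(D-2)}$. At most $(2D+1)^q$ tuples have a given $D$. Hence balanced tuples have probability bounded below, and $|n_1-N/q|$ has uniformly exponential tails. This gives (a).

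It also gives $E_N(w-n_1)_+\le C\theta(w)$ when $N\ge qw$, since $n_1<w$ then forces $\max n_i>w$. Likewise $E_N(n_1-w)_+\le C\theta(w)$ when $N\le qw$. Now
$$\Pi(N,n)\le q\min\big(P_{N+1}\{n_1>n\},\ P_N\{n_1\le n\}\big),$$
so the upper bounds in (b) and (c) follow.

Write $F=f^{*(q-1)}$ and $p_N(i)=P_N\{n_1=i\}=f(i)F(N-i)/f^{*q}(N)$. Then
$$\frac1q\Pi(N,n)=\sum_{i\le n<j}\big(p_N(i)p_{N+1}(j)-p_N(j)p_{N+1}(i)\big).\tag{4.4}$$
Every term is nonnegative because $F$ is log-concave. Also $\sum_n\Pi(N,n)=q(E_{N+1}n_1-E_Nn_1)=1$.

For the lower bounds, put $\mathcal Lf(n)=f(n)^2-f(n-1)f(n+1)$. The Toeplitz matrix of a log-concave sequence has nonnegative $2\times2$ minors. Keeping only consecutive columns in the Cauchy–Binet formula therefore gives $\mathcal L(f*g)\ge\mathcal Lf*\mathcal Lg$ for log-concave $f,g$. It follows that
$$\mathcal LF(n_2+\dots+n_q)\ge(1-e^{-b})^{q-1}\prod_{i\ge2}f(n_i)^2.$$
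The term $i=n$, $j=n+1$ of (4.4) equals $f(n)f(n+1)\mathcal LF(N-n)/\big(f^{*q}(N)f^{*q}(N+1)\big)$. Thus, whenever $n+n_2+\dots+n_q=N$,
$$\Pi(N,n)\ge(1-e^{-b})^{q-1}\,P_N(n,n_2,\dots,n_q)\,P_{N+1}(n+1,n_2,\dots,n_q).$$
For $n=\lfloor N/q\rfloor$, both tuples can be taken balanced, which proves (b). For (c), take $(w-1,w+1,w,\dots,w)$. Its ratio (4.3) is $\theta(w)$, and the second tuple is balanced. ∎

## 5 The Fixed-Charge Ensemble in Infinite Volume

### 5.1 Forgetting the Total Charge

**Lemma 5.1.** *In the setting of Theorem 4.2, there is $C$ such that for $k_1\le k\le L$ and $N,N'\in I_L$,*
$$\|\mathbb P^{\mathbf t}_{L,N}-\mathbb P^{\mathbf t}_{L,N'}\|_k\le|N-N'|\,q^{k-L}+4\eta_k,\tag{5.1}$$
$$\mathbb E^{\mathbf t}_{L,N}\big(Q(B_k)-Nq^{k-L}\big)^2\le C.\tag{5.2}$$

*Proof.* The charges $Q(B_L),Q(B_{L-1}),\dots,Q(B_k)$ form a Markov chain. Define a truncated chain $Y_L=N,Y_{L-1},\dots,Y_k$ by using $\tilde a_j$ in place of $a_j$ in the step to level $j$. By Corollary 3.3, the two chains can be coupled so that they first differ at level $j$ with probability at most $\eta_j$.

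By Theorem 4.2, Lemma 4.3 applies to each truncated step. Since $\Pi\ge0$, these steps are stochastically increasing. So truncated chains started from $N\le N'$ can be coupled with $Y_k\le Y_k'$, and then
$$\mathbb P\{Y_k\ne Y_k'\}\le\mathbb E(Y_k'-Y_k)=(N'-N)q^{k-L}.$$
The charge of $B_k$ determines the law of its contents, so (5.1) follows.

The increments $Y_j-Y_{j+1}/q$ have conditional mean zero and bounded conditional variance. Hence $\mathbb E(Y_k-Nq^{k-L})^2\le C\sum_{i\ge0}q^{-2i}$. If the true and truncated chains first differ at level $j\ge k$, then $Q(B_k)\le Q(B_{j+1})=O(q^j)$. These events contribute $O(\sum_j\eta_jq^{2j})=O(1)$ to (5.2). ∎

### 5.2 The Limit

**Theorem 5.2.** *For every fugacity $\mathbf t$ and every $r\ge0$ there is a translation invariant state $\mathbb S_{\mathbf t,r}$ with fugacity $\mathbf t$ and the following properties.*

*(a) $\mathbb P^{\mathbf t}_{L,N}\to\mathbb S_{\mathbf t,r}$ whenever $L\to\infty$ and $Nq^{-L}\to r$.*

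*(b) Suppose $P$ has fugacity $\mathbf t$, and the law of $q^{-k}Q(B_k)$ under $P$ converges to a probability measure $\lambda$ along some sequence $k\to\infty$. Then $P=\int\mathbb S_{\mathbf t,r}\,d\lambda(r)$.*

*(c) The state $\mathbb S_{\mathbf t,r}$ has trivial tail $\sigma$-algebra, and $\sup_B\mathbb E\big(Q(B)-r\mu(B)\big)^2<\infty$, the supremum being over all balls. The charge of a ball is almost surely a function of the configuration outside it.*

*Proof.* If $r=0$, the expected charge of each ball tends to zero, and the limit is the empty configuration. Let $r>0$. Normalize as in Section 4, and choose $J$ with $r$ in its interior.

Compare two systems $(L,N)$ and $(L',N')$ whose sizes tend to infinity and whose charge densities tend to $r$. Fix $j>k\ge k_1$ and condition each system on the charge of $B_j$. By (5.2), in the limit these two charges differ by $O(1)$ in mean, and both lie in $I_j$ except with probability $O(q^{-2j})$. So (5.1) gives
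$$\limsup\|\mathbb P^{\mathbf t}_{L,N}-\mathbb P^{\mathbf t}_{L',N'}\|_k\le O(q^{k-j})+4\eta_k.$$
Let $j\to\infty$ and then $k\to\infty$. Since $\|\cdot\|_k$ increases with $k$, the laws are Cauchy on every ball. The limit inherits translation invariance and the fugacity $\mathbf t$. This proves (a).

For (b), the restriction of $P$ to $B_k$ is the average of $\mathbb P^{\mathbf t}_{k,Q(B_k)}$. Realize the convergence of $q^{-k}Q(B_k)$ almost surely, and apply (a) with dominated convergence.

The variance bound in (c) follows from (5.2) and Fatou's lemma for large balls, and by inclusion for small ones. Conditioning $\mathbb S_{\mathbf t,r}$ on a tail event of positive probability preserves both the fugacity and the convergence $q^{-k}Q(B_k)\to r$ in probability. By (b) it preserves the law, so the event has probability one.

For the last assertion we follow the method of [10]. Put $D_j=Q(B_j)-rq^j$. By symmetry among children, $\mathbb E[D_iD_j]=q^{i-j}\,\mathbb ED_j^2$ for $i\le j$. So, for a ball $B\subset B_k$,
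$$Q(B)-\frac1n\sum_{j=k+1}^{k+n}\big(rq^j-Q(B_j\setminus B)\big)=\frac1n\sum_{j=k+1}^{k+n}D_j$$
has second moment $O(1/n)$. Thus $Q(B)$ is an $L^2$ limit of functions of the outside configuration. ∎

### 5.3 Fugacities and Densities

Let $\mathbf D(\mathbf t,r)$ be the mean of $\mathbf N(\mathfrak o)$ under $\mathbb S_{\mathbf t,r}$. The bound (5.2) gives uniform integrability, so in Theorem 5.2(a) we also have
$$q^{-L}\,\mathbb E^{\mathbf t}_{L,N}\mathbf N(B_L)\to\mathbf D(\mathbf t,r),\qquad\text{and hence}\qquad\mathbf Q\cdot\mathbf D(\mathbf t,r)=r.\tag{5.3}$$

**Lemma 5.3.** *Let $\mathbf t$ and $\mathbf t'$ be inequivalent fugacities with $t_m'=t_me^{w_m}$ for some $\mathbf w\in\mathbb R^M$. Then $\mathbf w\cdot\mathbf D(\mathbf t',r)>\mathbf w\cdot\mathbf D(\mathbf t,r)$ for every $r>0$.*

*Proof.* Normalize as in Section 4, and let $Nq^{-L}\to r$. Write $\mathbb E_s$ for expectation in the fixed-charge ensemble on $B_L$ with fugacities $t_me^{sw_m}$, where $0\le s\le1$. Conditioning on the charges of all balls of level $k$ gives
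$$\frac d{ds}\mathbb E_s[\mathbf w\cdot\mathbf N(B_L)]=\operatorname{Var}_s\big(\mathbf w\cdot\mathbf N(B_L)\big)\ge q^{L-k}\,\mathbb E_s\operatorname{Var}_s\big(\mathbf w\cdot\mathbf N(B_k)\mid Q(B_k)\big).$$

By inequivalence, $w_mQ_l\ne w_lQ_m$ for some $l,m$. Every sufficiently large charge has a composition with at least $Q_m$ particles of species $l$. Replacing these by $Q_l$ particles of species $m$ preserves the charge and changes $\mathbf w\cdot\mathbf n$. So for a fixed large $k$, the conditional variance is bounded below when $Q(B_k)\in I_k$, uniformly in $s$. By Corollary 3.3 this event has probability at least $1/2$. Integrate in $s$, divide by $q^L$, and use (5.3). ∎

## 6 The Canonical Ensemble

### 6.1 Bulk Universality

We now put the particles in $\mathfrak o$ and apply an external field. A Borel function $V:\mathfrak o\to(-\infty,\infty]$ has *continuous equilibrium density* $\psi$ if $\psi$ is a continuous probability density on $\mathfrak o$ and
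$$V=U^{\psi\mu}+\zeta+\text{const},\qquad\zeta\ge0,\qquad\zeta=0\text{ on }\{\psi>0\}.$$
These are the usual variational conditions for the equilibrium measure. For $V=0$ we take $\psi=1$. The *bulk* is the set $\{\psi>0\}$.

**Theorem 6.1.** *Let $V$ have continuous equilibrium density $\psi$. Let $L\to\infty$ along any sequence, and let $\mathbf N_L$ be compositions with $q^{-L}\mathbf N_L\to\boldsymbol\rho\ne0$. Put $N_L=\mathbf Q\cdot\mathbf N_L$ and $r=\mathbf Q\cdot\boldsymbol\rho$. Assume that all $\rho_m$ are positive, or that $V=0$.*

*Then there is a fugacity $\mathbf t$ with the same support as $\boldsymbol\rho$, unique up to equivalence, such that*
$$\int_{\mathfrak o}\mathbf D\big(\mathbf t,r\psi(x)\big)\,d\mu(x)=\boldsymbol\rho.\tag{6.1}$$
*Let $(\alpha_u)$ be the canonical ensemble in $\mathfrak o$ with composition $\mathbf N_L$ and potential $N_LV$. For every $x$ in the bulk, the point process $\{\pi^{-L}(\alpha_u-x)\}$ converges to $\mathbb S_{\mathbf t,r\psi(x)}$.*

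Some comments before the proof. When $V=0$ we denote the limit by $\mathbb S_{\boldsymbol\rho}$. Its mean composition per unit volume is $\boldsymbol\rho$. We let $\mathbb S_0$ be the law of the empty configuration.

For one species all fugacities are equivalent, and the limit at $x$ is $\mathbb S_{\rho\psi(x)}$. Multiplication by $\pi$ carries $\mathbb S_\rho$ to $\mathbb S_{q\rho}$, and dilations of $\mathbb K$ can change the density only by powers of $q$. Up to dilation, the role of $\mathrm{Sine}_\beta$ is therefore played by a circle of processes, indexed by $\log_q\rho$ modulo 1.

### 6.2 The Local Charge Density

Call $E_k(x)=x+\pi^{L-k}\mathfrak o$ a *cell of level $k$*. Magnification at $x$ takes $E_k(x)$ to $B_k$ and $\mathfrak o$ to $B_L$. The magnified ensemble is of the kind treated in Lemma 3.2, with $\nu$ having density $N_Lq^{-L}\psi(x+\pi^Ly)$ at $y$. That lemma gives $\mathbb ES=O(Lq^L)$. So for any fixed finite union $U$ of balls in $\mathfrak o$,
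$$Q(U)/N_L\to\int_U\psi\,d\mu\qquad\text{in probability}.\tag{6.2}$$

**Lemma 6.2.** *For $x$ in the bulk and $\delta>0$,*
$$\lim_{k\to\infty}\ \limsup_{L\to\infty}\ \mathbb P\big\{|q^{-k}Q(E_k(x))-r\psi(x)|>\delta\big\}=0.$$

*Proof.* Magnify at $x$ and put $d_j=q^{-j}(Q(B_j)-\nu(B_j))$. Fix $\ell$ with $\psi\ge\psi(x)/2$ on $x+\pi^\ell\mathfrak o$. By (6.2), $d_{L-\ell}\to0$ in probability.

For $j<L-\ell$, condition on the composition of $B_{j+1}$ and on the particles outside it. By Lemma 3.1 and Section 2.1, the contents of $B_{j+1}$ form a canonical ensemble in the potential of $(\nu+d_{j+1}\mu)|_{B_{j+1}}$. This measure has mass $Q(B_{j+1})$. For large $L$ it is positive, with uniformly bounded density, as long as $|d_{j+1}|\le r\psi(x)/3$. In that case (3.1) gives $|d_j-d_{j+1}|\le q^{-j/4}$ except with probability $\eta_j$.

Take $k$ so large that $\sum_{j\ge k}q^{-j/4}<\min(\delta/2,\,r\psi(x)/6)$, and descend from level $L-\ell$ to level $k$. Since $q^{-k}\nu(B_k)\to r\psi(x)$, the limit superior in the statement is at most $2\eta_k$. ∎

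Call a cell *flat* if it lies in the bulk. We need two observations about cells of a fixed level $k$.

First, the potential $N_LV$ is constant on a flat cell up to an error that tends to zero, uniformly over such cells. Indeed, $\zeta$ vanishes there, and by Section 2.1 only the oscillation of $\psi$ on the cell contributes. So, given any fixed composition, the magnified contents of a flat cell are canonical with no potential, up to $o(1)$ in total variation.

Second, the expected proportion of cells that are neither flat nor empty tends to zero. To see this, choose $U$ in the bulk with $\int_U\psi\,d\mu>1-\delta$. The proportion of cells that are nonempty and outside $U$ is at most $q^{k-L}(N_L-Q(U))$. By (6.2), the mean of this has limit at most $q^kr\delta$.

### 6.3 Proof of Theorem 6.1

The plan is to show that the empirical distribution of cells has a fugacity, and then to identify that fugacity. The exchange of particles between distant regions is a device from the theory of canonical Gibbs measures [9].

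Define random probability measures on $\mathbb N^M$ by
$$\xi_k^L(\mathbf n)=\mu\{x\in\mathfrak o:\mathbf N(E_k(x))=\mathbf n\}.$$
The mean of $\xi^L_k$ is exactly $q^{k-L}\mathbf N_L$. So from any subsequence we can extract one along which $(\xi^L_k)_{k\ge0}$ converges in law to a family $(\xi_k)_{k\ge0}$ of random probability measures.

*Step 1: the limit is a Gibbs state.* Given the compositions of all cells of level $k+1$, their contents are independent. The law of large numbers and the two observations above give, almost surely,
$$\xi_k(\mathbf n)=\sum_{\mathbf n'}\xi_{k+1}(\mathbf n')\,\mathbb P_{B_{k+1},\mathbf n'}\{\mathbf N(B_k)=\mathbf n\}.\tag{6.3}$$
So there is a random Gibbs state $\Xi$ under which $\mathbf N(B_k)$ has law $\xi_k$.

By Lemma 6.2 in the bulk, and the second observation outside it,
$$\lim_{k\to\infty}\limsup_{L\to\infty}\ \mathbb E\int_{\mathfrak o}\min\big(1,|q^{-k}Q(E_k(x))-r\psi(x)|\big)\,d\mu(x)=0.$$
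Hence almost surely, along a suitable sequence of $k$, the law of $q^{-k}Q(B_k)$ under $\Xi$ converges to the law of $r\psi$ under $\mu$.

*Step 2: an exchange identity.* Fix levels $k_1,\dots,k_s$ and nonzero compositions $\mathbf n_i,\mathbf n_i'$ with $\mathbf Q\cdot\mathbf n_i=\mathbf Q\cdot\mathbf n_i'$ for each $i$ and $\sum\mathbf n_i=\sum\mathbf n_i'$. Uniformly over disjoint flat cells $F_1,\dots,F_s$ of these levels,
$$\frac{\mathbb P\{\mathbf N(F_i)=\mathbf n_i\text{ for all }i\}}{\prod_iz_{k_i}(\mathbf n_i)}=(1+o(1))\,\frac{\mathbb P\{\mathbf N(F_i)=\mathbf n_i'\text{ for all }i\}}{\prod_iz_{k_i}(\mathbf n_i')}.\tag{6.4}$$
Indeed, the composition outside the cells is the same on both sides. A cell interacts with the other particles only through its charge, and the same is true of its interaction with the potential, up to $o(1)$.

Average (6.4) over independent uniform centers. The cells are disjoint with probability tending to one, and nonempty cells that are not flat are negligible. With $h_k=\xi_k/z_k$, we obtain
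$$\mathbb E\prod_ih_{k_i}(\mathbf n_i)=\mathbb E\prod_ih_{k_i}(\mathbf n_i').$$

Now let $\mathbf v\in\mathbb Z^M$ be nonzero with $\mathbf Q\cdot\mathbf v=0$, and suppose that $\mathbf n,\mathbf n',\mathbf n+\mathbf v,\mathbf n'+\mathbf v$ lie in $\mathbb N^M$. All four are then nonzero. Put $X=h_k(\mathbf n+\mathbf v)h_{k'}(\mathbf n')$ and $Y=h_k(\mathbf n)h_{k'}(\mathbf n'+\mathbf v)$. The case $s=4$ gives $\mathbb EX^2=\mathbb EXY=\mathbb EY^2$. So, almost surely,
$$h_k(\mathbf n+\mathbf v)\,h_{k'}(\mathbf n')=h_k(\mathbf n)\,h_{k'}(\mathbf n'+\mathbf v).\tag{6.5}$$

*Step 3: $\Xi$ has a fugacity.* Fix a realization of $\Xi$. Let $\mathcal M$ be the set of species that occur under it, which is nonempty by Step 1. The kernel in (6.3) is positive exactly when $\mathbf n\le\mathbf n'$. So the support $\Sigma$ of $\xi_k$ is closed under decreasing coordinates, and it does not depend on $k$.

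For $m\in\mathcal M$, the mean of $n_m$ under $\xi_k$ is a positive constant times $q^k$. Hence $\Sigma$ contains all multiples of the unit vector $\mathbf e_m$. For distinct $l,m\in\mathcal M$, apply (6.5) with $\mathbf v=Q_l\mathbf e_m-Q_m\mathbf e_l$ and $\mathbf n'=Q_m\mathbf e_l$. It shows that $\mathbf n+\mathbf v\in\Sigma$ whenever $\mathbf n\in\Sigma$ and $\mathbf n+\mathbf v\ge0$. Starting from large multiples of $\mathbf e_l$, we conclude that $\Sigma=\mathbb N^{\mathcal M}$.

By (6.5), the ratio $h_k(\mathbf n+\mathbf v)/h_k(\mathbf n)$ on $\Sigma$ depends only on $\mathbf v$. It defines a homomorphism from $\{\mathbf v\in\mathbb Z^{\mathcal M}:\mathbf Q\cdot\mathbf v=0\}$ to the positive reals. It therefore equals $\mathbf t^{\mathbf v}$ for some $\mathbf t$ with support $\mathcal M$. This says that $\Xi$ has fugacity $\mathbf t$.

*Step 4: the fugacity is not random.* By Step 1 and Theorem 5.2(b),
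$$\Xi=\int_{\mathfrak o}\mathbb S_{\mathbf t,r\psi(x)}\,d\mu(x).$$
So the left side of (6.1) is the mean of $\xi_0$. By Fatou's lemma it is at most $\boldsymbol\rho$ in every coordinate. By (5.3) its charge is $r=\mathbf Q\cdot\boldsymbol\rho$. Hence (6.1) holds, and $\mathcal M$ is the support of $\boldsymbol\rho$.

By Lemma 5.3, equation (6.1) has at most one solution with this support, up to equivalence. So $\Xi$ is deterministic and independent of the subsequence, and $\xi^L_k\to\xi_k$ in probability. If $V=0$, the composition of any given cell of level $k$ has law $\mathbb E\xi^L_k$, and the proof is complete.

*Step 5: a fixed point of the bulk.* Suppose all $\rho_m$ are positive, so that $\xi_k$ is positive on $\mathbb N^M$. By Lemma 6.2, the laws of $\mathbf N(E_k(x))$ are tight for each $k$. Pass to a subsequence along which they converge to laws $p_k$. These cells are eventually flat, so the process magnified at $x$ converges to a Gibbs state $P$.

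Let $\mathbf n,\mathbf n'$ be distinct compositions with the same charge. Apply (6.4) to $E_k(x)$ and a uniformly chosen second cell of level $k$, interchanging $\mathbf n$ and $\mathbf n'$. In the limit,
$$p_k(\mathbf n)\,\xi_k(\mathbf n')=p_k(\mathbf n')\,\xi_k(\mathbf n).$$
So $p_k/\xi_k$ depends only on the charge, and $P$ has fugacity $\mathbf t$. By Lemma 6.2 and Theorem 5.2(b), $P=\mathbb S_{\mathbf t,r\psi(x)}$. ∎

### 6.4 The Classification of Gibbs States

**Theorem 6.3.** *Under any Gibbs state $P$, the vector $q^{-L}\mathbf N(B_L)$ converges almost surely to a finite limit. If $\lambda$ is the law of this limit, then*
$$P=\int_{[0,\infty)^M}\mathbb S_{\boldsymbol\rho}\,d\lambda(\boldsymbol\rho).$$
*Under $\mathbb S_{\boldsymbol\rho}$ the limit equals $\boldsymbol\rho$. Consequently the representation is unique, and the $\mathbb S_{\boldsymbol\rho}$ are exactly the extremal Gibbs states.*

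*Proof.* Let $\mathcal F_L=\sigma(\mathbf N(B_j):j\ge L)$ and $\mathcal F_\infty=\bigcap_L\mathcal F_L$. By backward martingale convergence, almost surely and for all $k$ and $\mathbf n$,
$$\mathbb P_{B_L,\mathbf N(B_L)}\{\mathbf N(B_k)=\mathbf n\}=P\{\mathbf N(B_k)=\mathbf n\mid\mathcal F_L\}\to P\{\mathbf N(B_k)=\mathbf n\mid\mathcal F_\infty\},\tag{6.6}$$
and the limits sum to 1 over $\mathbf n$. Fix a configuration for which this holds, and write $\mathbf N_L=\mathbf N(B_L)$.

Suppose $q^{-L}\mathbf Q\cdot\mathbf N_L\to\infty$ along a subsequence. Choose $j\to\infty$ with $q^{-L-j}\mathbf Q\cdot\mathbf N_L\in J=[1,q]$. Dilation by $\pi^{-j}$ takes $\mathbb P_{B_L,\mathbf N_L}$ to $\mathbb P_{B_{L+j},\mathbf N_L}$ and takes $\mathfrak o$ to $B_j$. By Corollary 3.3, the charge of $\mathfrak o$ lies in $I_j$ with $\mathbb P_{B_L,\mathbf N_L}$-probability at least $1-2\eta_j$. So it tends to infinity in probability, contradicting (6.6).

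Thus $q^{-L}\mathbf N_L$ is bounded. For any limit point $\boldsymbol\rho$, Theorem 6.1 with $V=0$ identifies the limit in (6.6) as $\mathbb S_{\boldsymbol\rho}\{\mathbf N(B_k)=\mathbf n\}$. (If $\boldsymbol\rho=0$ this is immediate.) Different $\boldsymbol\rho$ give states with different means, so there is only one limit point. Taking expectations in (6.6) gives the representation.

Under $\mathbb S_{\boldsymbol\rho}$ the limit is a tail random variable, so by Theorem 5.2(c) it is a constant $\boldsymbol\rho'$. Then $\mathbb S_{\boldsymbol\rho}=\mathbb S_{\boldsymbol\rho'}$, and hence $\boldsymbol\rho'=\boldsymbol\rho$. ∎

The same reasoning gives $\mathbb S_{\mathbf t,r}=\mathbb S_{\mathbf D(\mathbf t,r)}$. So the potential in Theorem 6.1 affects the local limit only through the local densities of the species.

## 7 Multi-Component Ensembles at Large Scales

Charge fluctuations remain bounded and discrete as the balls grow, so no central limit theorem is available to erase the differences between species. Nevertheless those differences disappear. A plasma of charges 2 and 3, for example, fluctuates at large scales like a plasma of unit charges.

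**Theorem 7.1.** *Suppose $\gcd(Q_1,\dots,Q_M)=1$, all $t_m$ are positive, and $r>0$. Compare this plasma with the gas of unit charges at the same $\beta$.*

*(a) Fix $s\ge1$, and let $L\to\infty$ with $Nq^{-L}\to r$. Consider the joint law of the charges of the $q^s$ balls of level $L-s$ in $B_L$. The total variation distance between this law under $\mathbb P^{\mathbf t}_{L,N}$ and under the canonical ensemble of $N$ unit charges tends to zero.*

*(b) The total variation distance between the laws of $Q(B_k)$ under $\mathbb S_{\mathbf t,r}$ and under the unit-charge process $\mathbb S_r$ tends to zero as $k\to\infty$.*

The unit-charge probabilities in (a) are the cylinder probabilities computed exactly in [18]. The proof shows that the difference between the chemical potentials of the two gases is averaged by a Markov kernel at each change of scale.

*Proof.* Let $a_k$ and $a_k'$ be the sequences of Section 4 for the two gases, and let $\theta_k,\theta_k'$ be their ratios as in Section 4.4. Take $J$ with $r$ in its interior, and consider only levels at which Theorem 4.2 holds for both. We will show that
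$$\theta_k(w)-\theta_k'(w)\to0\qquad\text{whenever }k\to\infty\text{ and }wq^{-k}\to r.\tag{7.1}$$

*Step 1: a Markov chain.* Put $\phi_k=\log(a_k'/a_k)$ on $I_k$, and $g_k(n)=\phi_k(n+1)-\phi_k(n)$. Each interpolated sequence $f_\tau=\tilde a_ke^{\tau\phi_k}$, for $0\le\tau\le1$, satisfies the hypothesis of Lemma 4.3. Moreover, $\frac d{d\tau}\log f_\tau^{*q}(N)$ is $q$ times the mean of $\phi_k(n_1)$ under the corresponding law $P_N$. Integrate in $\tau$, use (4.1) and (4.2), and sum by parts. For $N,N+1\in I_{k+1}$ this gives
$$g_{k+1}(N)=\sum_n\Pi_k(N,n)\,g_k(n)+O(\eta_k),$$
where $\Pi_k$ is the average over $\tau$ of the kernels $\Pi$ attached to $f_\tau$.

So the $g_k$ are uniformly bounded. Since
$$\theta_k'(w)/\theta_k(w)=e^{g_k(w)-g_k(w-1)},\tag{7.2}$$
the ratios of all the $f_\tau$ are comparable with $\theta_k$. Thus $\Pi_k$ satisfies parts (b) and (c) of Lemma 4.3 with $\theta=\theta_k$, and with constants independent of $k$.

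Let $X_k=N,X_{k-1},\dots$ be the Markov chain that moves to level $j$ by $\Pi_j$. Then
$$g_k(N)=\mathbb E\,g_j(X_j)+O(\eta_j),\qquad\mathbb E\,|X_j-Nq^{j-k}|\le C.\tag{7.3}$$
Fix an integer $\ell$ with $q^\ell>2q(2C+2)$. Suppose that $i=j+\ell\le k$ and $|Nq^{i-k}-rq^i|\le1$. With probability at least $1/2$ we have $|X_i-rq^i|\le2C+2$. With conditional probability at least $c^\ell$, the next $\ell$ steps are all of the form $n\mapsto\lfloor n/q\rfloor$. So, with probability at least $c^\ell/2$,
$$X_j=\lfloor q^{-\ell}X_i\rfloor\qquad\text{and}\qquad|q^{-\ell}X_i-rq^j|<\frac1{2q}.\tag{7.4}$$

*Step 2: coupling.* Put $w_j=rq^j$. Call $r$ *pinned* if $w_j$ is an integer for large $j$ and $\theta_j(w_j)\to0$. In that case the two *sides* at level $j$ are $\{n\ge w_j\}$ and $\{n<w_j\}$.

A *test sequence* is a sequence of triples $(k,N,N')$ with $k\to\infty$, $Nq^{-k}\to r$ and $N-N'$ bounded. If $r$ is pinned, we also require $N$ and $N'$ to be on the same side. Let $\Omega<\infty$ be the supremum of $\limsup|g_k(N)-g_k(N')|$ over all test sequences.

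Given a test sequence, run independent chains $X,X'$ from $N,N'$. We will choose levels $j\to\infty$ with three properties:

- $X_j-w_j$ and $X_j'-w_j$ are tight;
- $\liminf\mathbb P\{X_j=X_j'\}\ge c'$, where $c'>0$ does not depend on the test sequence;
- if $r$ is pinned, $X_j$ and $X_j'$ are on the same side with probability tending to one.

Then (7.3) and the boundedness of the $g_j$ give $\Omega\le(1-c')\Omega$, so $\Omega=0$. There are three cases, and in each the tightness follows from (7.3).

Suppose first that $w_j$ is never an integer. Its distance to $\mathbb Z$ is at least $1/(2q)$ for infinitely many $j$, since a smaller distance is multiplied by $q$ at the next level. Let $j\to\infty$ through such levels, slowly enough that (7.4) applies to both chains. On that event, both are at $\lfloor w_j\rfloor$.

Suppose next that $w_j$ is eventually an integer, and that $\theta_j(w_j)\ge\delta>0$ for infinitely many $j$. Let $j\to\infty$ slowly through these levels, and apply (7.4) with $j+1$ in place of $j$. It puts each chain at $qw_j$ or $qw_j-1$. By Lemma 4.3, the next step goes from either point to $w_j-1$ with probability at least $c\delta$.

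Suppose finally that $r$ is pinned. Put
$$d=1+\max(|N-w_k|,|N'-w_k|),\qquad i=k-\lceil\log_qd\rceil,\qquad j=i-\ell.$$
Then $j\to\infty$ because $d=o(q^k)$, and (7.4) applies to both chains. Fix a large integer $h$. If $i+h\le k$, then
$$|Nq^{i+h-k}-w_{i+h}|\ge q^{h-1}-1-|N-N'|,$$
and likewise for $N'$. So by (7.3), at level $\min(k,i+h)$ each chain is on its starting side except with probability $O(q^{-h})$. At most $h+\ell$ steps remain. By Lemma 4.3(c), the probability of changing sides during them tends to zero. As $h$ is arbitrary, both chains are on their starting side at levels $i$ and $j$ with probability tending to one. The event (7.4) then puts both at $w_j$ or both at $w_j-1$. This completes the proof that $\Omega=0$.

Now (7.1) follows from (7.2) and $\Omega=0$, except when $r$ is pinned and $w=w_k$. In that case $\theta_k(w)$ and $\theta_k'(w)$ both tend to zero, so (7.1) holds there too.

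*Step 3: conclusion.* Let $Nq^{-k-1}\to r$. The weights (4.3) are monomials in the ratios, and they have uniformly summable tails. By (7.1) and Corollary 3.3, the laws governing the division of charge $N$ among the children in the two gases differ by $o(1)$ in total variation. By (5.2), the charge densities of the children again tend to $r$ in probability. Repeating this $s$ times proves (a).

For (b), condition both processes on the charge of $B_{k+s}$. By Theorem 5.2(c), both charges are within $O(1)$ of $rq^{k+s}$ in $L^2$. Part (a), together with (5.1) for the unit-charge gas, bounds the distance between the two laws of $Q(B_k)$ by $O(q^{-s})+o(1)$ as $k\to\infty$. Let $s\to\infty$. ∎
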